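# One Lyapunov Function for All Tokens: A Short Proof of Consensus in Selective State Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a selective state space model (SSM), every layer mixes each token with its predecessors. Silvestre, Rodríguez Abella and Tabuada recently showed that, in a continuous-depth model of Mamba-2 with time-varying weights, this mixing makes consensus locally exponentially stable under persistency of excitation. Their proof treats the tokens one at a time, using input-to-state stability estimates and recursively chosen neighborhoods. Can all the tokens be treated at once?

We show that they can. A geometrically weighted sum of squares satisfies one scalar differential inequality, and integrating it proves the full theorem with a better rate. We also give a short proof of their description of the domain of attraction, with a corrected threshold. An explicit equilibrium shows that the correction is necessary for three or more tokens.

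## I. Introduction

Selective SSMs [1], [2] replace the attention mechanism of transformers by a recurrence along the sequence. In both architectures, depth can be viewed as time and normalized tokens as interacting particles on a sphere. For causal attention, this viewpoint has produced clustering theorems based on the triangular structure of the dynamics [3] and on input-to-state stability (ISS) [4].

For SSMs, Silvestre, Rodríguez Abella and Tabuada [5] proved that consensus is locally exponentially stable, even when the weights vary with depth and the interaction is attractive only on average. This is their main theorem, stated in [5, Sec. IV]. Nguyen et al. [6] prove attraction to the first token when all channels share their parameters and the weights are constant or convergent. Cheng et al. [7] obtain finite-depth bounds, also for shared channels, under a positivity condition at every layer. Neither result covers the setting of [5], and we know of no other proof of its theorem.

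The proof in [5] measures the error of token $i$ by a function $V_i$ that is quadratic in its distance to the equilibrium. The earlier tokens enter the bound for $\dot V_i$ through $\sqrt{V_j}$. Controlling these terms takes a separate analysis of the first token, an induction over tokens, a second induction over time windows, a recursive choice of spherical caps and a discrete ISS lemma.

We work instead with the coordinates transverse to the consensus axis. Along any trajectory, they satisfy a homogeneous triangular linear system exactly. Multiplying token $i$ by $\varepsilon^i$ makes the coupling small, and none of the five steps above is then needed.

The tools are classical. The scaling is the $\beta$-transformation from the theory of Lyapunov exponents [8], and the same idea underlies stability results for triangular switched systems [9], [10]. Lyapunov functions that decrease only on average are treated in [11]. Triangular Jacobians are used for causal attention in [3], [12], and transverse components measure the error in [7]. Our contribution is to apply these ideas to the model of [5]. No result from these works is needed in our proofs.

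The paper contains two results:

1. A short proof of the main theorem of [5], with no additional hypothesis (Theorem IV.1).
2. A corrected form of the second theorem of [5], on the domain of attraction (Theorem V.1), with a counterexample to the printed form (Proposition V.2).

### Notations

We write $|\cdot|$ for the Euclidean norm of a vector or of a tuple of vectors, $\|\cdot\|$ for the Frobenius norm, and $\mathbb I_n$ for the identity matrix. The standard basis of $\mathbb R^n$ is $\mathfrak e^1,\dots,\mathfrak e^n$. Subscripts $i,j\in\{1,\dots,\ell\}$ label tokens, and the superscript $\mu\in\{1,\dots,n\}$ labels coordinates. We take $n\ge2$, since the state space is finite when $n=1$.

## II. Dynamics of the tokens

We recall the model of [5]. Its state is a tuple $Z=(z_1,\dots,z_\ell)\in(\mathbb S^{n-1})^\ell$ of unit vectors. Its weights are measurable functions of $t\ge0$:

$$
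\alpha^\mu(t),\ b_\Delta^\mu(t)\in\mathbb R,\qquad W_\Delta^\mu(t)\in\mathbb R^{1\times n},\qquad S_B(t),\ S_C(t)\in\mathbb R^{m\times n}.
$$

The *interaction kernel* is $S(t)=S_C^\top(t)S_B(t)$, which need not be symmetric. For $j\le i$, define:

$$
\Delta_j^\mu=\ln\big(1+\exp(W_\Delta^\mu z_j+b_\Delta^\mu)\big),\qquad
\lambda_{ij}^\mu=\Delta_j^\mu\exp\Big(-\alpha^\mu\sum_{l=j+1}^i\Delta_l^\mu\Big),
$$

and let $D_{ij}(t,Z)=\operatorname{diag}(\lambda_{ij}^1,\dots,\lambda_{ij}^n)$. The tokens evolve according to:

$$
\boxed{\ \dot z_i=(\mathbb I_n-z_iz_i^\top)\sum_{j=1}^i\big(z_i^\top S(t)z_j\big)\,D_{ij}(t,Z)\,z_j,\qquad 1\le i\le\ell.\ }\tag{1}
$$

Solutions are absolutely continuous, and statements about their derivatives hold for almost every $t$. We omit the arguments $(t,Z)$ when they are clear.

Since $D_{ij}$ is diagonal, the $\mu$-th coordinate of (1) is:

$$
\dot z_i^\mu=-g_i^\mu\,z_i^\mu+\sum_{j<i}(z_i^\top Sz_j)\,\lambda_{ij}^\mu\,z_j^\mu,\tag{2}
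$$

where the *damping coefficient* is:

$$
g_i^\mu=\sum_{j\le i}(z_i^\top Sz_j)(z_i^\top D_{ij}z_j)-(z_i^\top Sz_i)\,\lambda_{ii}^\mu.\tag{3}
$$

## III. Assumptions on the weights

We need bounded weights and one dominant channel. Both requirements are part of the standing assumption of [5, Sec. III].

**Assumption III.1.** The functions $\alpha^\mu$, $b_\Delta^\mu$, $W_\Delta^\mu$ and $S$ are bounded, and there is an index $\tilde\mu$ such that:

$$
\gamma:=\inf\big(\lambda_{ij}^{\tilde\mu}(t,Z)-\lambda_{ij}^\mu(t,Z)\big)>0,
$$

where the infimum is over all $t$, $Z$, $j\le i$ and $\mu\ne\tilde\mu$.

With suprema over the same range, set:

$$
\Gamma=\sup\big(\lambda_{ij}^{\tilde\mu}-\lambda_{ij}^\mu\big),\qquad
\Lambda=\sup\sum_{j<i}\lambda_{ij}^{\tilde\mu},\qquad
K=\sup\|S\|\,\|D_{ij}\|.
$$

These constants are finite, because each $\lambda_{ij}^\mu$ is a positive smooth function of weights and tokens that range over a bounded set. For the same reason, the right-hand side of (1) is bounded and Lipschitz in $Z$, uniformly in $t$. Solutions are therefore unique and exist for all future times.

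**Definition III.1.** Write $\mathfrak e=\mathfrak e^{\tilde\mu}$. The *consensus set* $\mathcal C_\ell$ consists of the $2^\ell$ points:

$$
Z_\Sigma^*=(\sigma_1\mathfrak e,\dots,\sigma_\ell\mathfrak e),\qquad \Sigma=(\sigma_1,\dots,\sigma_\ell)\in\{-1,+1\}^\ell.
$$

Each $Z_\Sigma^*$ is an equilibrium: there the sum in (1) is a multiple of $\mathfrak e$, which the projection annihilates.

## IV. Persistently exciting interaction kernels

This section contains the whole proof of the main theorem. We first state the excitation hypothesis of [5]. For $c\in\,]0,1[$ and $z\in\mathbb S^{n-1}$, let:

$$
a_c(t,z)=\begin{cases}\gamma c(1+c)\,z^\top S(t)z,& z^\top S(t)z\ge0,\\[2pt] 2(\Gamma+\Lambda)\,z^\top S(t)z,& z^\top S(t)z<0,\end{cases}
\qquad
\alpha_c(t)=\inf_{|z^{\tilde\mu}|>c}a_c(t,z).
$$

The function $\alpha_c$ is bounded, since $S$ is.

**Assumption IV.1 (Persistency of excitation).** For some $c\in\,]0,1[$ and $T,\rho>0$:

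$$
\int_t^{t+T}\alpha_c(s)\,ds\ge\rho T\qquad\text{for all }t\ge0.
$$

Near consensus, $\alpha_c$ controls the damping of every token in every transverse channel.

**Proposition IV.1 (Bound for the damping coefficients).** *Under Assumption III.1, if $|Z-Z_\Sigma^*|\le\varepsilon$, then:*

$$
2g_i^\mu(t,Z)\ge\alpha_c(t)-16\ell K\varepsilon\qquad\text{for all }t,\ i\text{ and }\mu\ne\tilde\mu.
$$

*Proof.* In (3), keep $S$, $D_{ij}$ and $\lambda_{ii}^\mu$ at their actual values at $(t,Z)$, and replace each explicit occurrence of a token $z_j$ by $\sigma_j\mathfrak e$. There are at most $2\ell$ terms. Each is a multilinear form of norm at most $K$, evaluated on at most four unit vectors. Replacing these vectors one at a time, we change (3) by at most $8\ell K\varepsilon$ in total.

After the replacement the signs cancel, leaving:

$$
(\mathfrak e^\top S\mathfrak e)\Big(\lambda_{ii}^{\tilde\mu}-\lambda_{ii}^\mu+\sum_{j<i}\lambda_{ij}^{\tilde\mu}\Big).\tag{4}
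$$

The second factor lies in $[\gamma,\Gamma+\Lambda]$, and $c(1+c)\le2$. Hence, for either sign of $\mathfrak e^\top S\mathfrak e$, twice (4) is at least $a_c(t,\mathfrak e)\ge\alpha_c(t)$. ∎

**Theorem IV.1 (Local exponential stability).** *Under Assumptions III.1 and IV.1, every $Z_\Sigma^*\in\mathcal C_\ell$ is locally exponentially stable for (1). More precisely, for each $\nu\in\,]0,\rho/2[$ there are $C,\delta>0$ such that, for every $t_0\ge0$, the condition $|Z(t_0)-Z_\Sigma^*|<\delta$ implies:*

$$
|Z(t)-Z_\Sigma^*|\le C\exp\big(-\nu(t-t_0)\big)\,|Z(t_0)-Z_\Sigma^*|,\qquad t\ge t_0.\tag{5}
$$

*Proof.* Choose $\varepsilon\in\,]0,1]$ with $17\ell K\varepsilon\le\rho-2\nu$. Put $y_i^\mu=\varepsilon^iz_i^\mu$ and:

$$
\boxed{\ V=\sum_{\mu\ne\tilde\mu}\sum_{i=1}^\ell(y_i^\mu)^2.\ }
$$

Consider a time interval $[t_0,t]$ on which $|Z-Z_\Sigma^*|\le\varepsilon$. On it, $b_i=\sigma_iz_i^{\tilde\mu}$ lies in $[0,1]$. The identities $|z_i-\sigma_i\mathfrak e|^2=2(1-b_i)$ and $\sum_{\mu\ne\tilde\mu}(z_i^\mu)^2=(1+b_i)(1-b_i)$ then give:

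$$
\tfrac12\,\varepsilon^{2\ell}\,|Z-Z_\Sigma^*|^2\le V\le|Z-Z_\Sigma^*|^2.\tag{6}
$$

In the scaled variables, (2) becomes:

$$
\dot y_i^\mu=-g_i^\mu\,y_i^\mu+\sum_{j<i}\varepsilon^{i-j}(z_i^\top Sz_j)\,\lambda_{ij}^\mu\,y_j^\mu,
$$

and each coefficient in the sum has absolute value at most $K\varepsilon$. By Proposition IV.1 and the inequality $2|y_i^\mu y_j^\mu|\le(y_i^\mu)^2+(y_j^\mu)^2$:

$$
\dot V\le(-\alpha_c+16\ell K\varepsilon)\,V+\ell K\varepsilon\,V\le(\rho-\alpha_c-2\nu)\,V.\tag{7}
$$

The integral of $\rho-\alpha_c$ over each full window of length $T$ is nonpositive. Its integral over $[t_0,t]$ is therefore at most $B=T\sup|\rho-\alpha_c|$. Integrating (7) gives:

$$
V(t)\le\exp\big(B-2\nu(t-t_0)\big)\,V(t_0).
$$

By (6), estimate (5) holds with $C=\sqrt2\,\varepsilon^{-\ell}\exp(B/2)$ for as long as $|Z-Z_\Sigma^*|\le\varepsilon$.

Take $\delta=\varepsilon/C$ and $|Z(t_0)-Z_\Sigma^*|<\delta$. If the distance reached $\varepsilon$ for a first time, (5) would make it strictly smaller than $\varepsilon$ at that time. So it never does, and (5) holds for all $t\ge t_0$. ∎

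**Remark IV.1 (Rate of convergence).** The recursion in [5] loses a factor of at least four per token, so it guarantees a rate of at most $4^{1-\ell}\rho/2$ for the last one. Theorem IV.1 gives any rate below $\rho/2$ for all tokens. The constants $C$ and $\delta$ still depend on $\ell$.

**Remark IV.2 (Excitation at the pole suffices).** The proof works unchanged if $\alpha_c(t)$ is replaced by the larger function:

$$
2\min\big\{\gamma\,\mathfrak e^\top S(t)\mathfrak e,\ (\Gamma+\Lambda)\,\mathfrak e^\top S(t)\mathfrak e\big\},
$$

which is also a lower bound for twice (4). Excitation can thus be checked on one diagonal entry of $S$, with no infimum over a cap.

**Corollary IV.1.** *Under Assumption III.1, suppose that $z^\top S(t)z\ge s_0>0$ for all $t$ and all unit vectors with $z^{\tilde\mu}>c$, where $c\in\,]0,1[$. Then every point of $\mathcal C_\ell$ is locally exponentially stable.*

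*Proof.* The quadratic form is even in $z$, so Assumption IV.1 holds with $\rho=\gamma c(1+c)s_0$. ∎

## V. Positive definite interaction kernels

We now turn to the domain of attraction, under the stronger hypothesis of [5, Sec. V]. The argument keeps the plan used there, an induction over tokens with a scalar barrier, but leads to a different threshold.

**Assumption V.1.** The number $\underline s=\inf\{z^\top S(t)z : t\ge0,\ |z|=1\}$ is positive.

Let $c_\star$ be the anisotropy measure of [5], and define $\theta$ and $\bar c$ by:

$$
c_\star=\frac{\sup_t\|S(t)-(\mathfrak e^\top S(t)\mathfrak e)\,\mathbb I_n\|}{\underline s},\qquad
\theta=\frac{c_\star\Lambda}{\gamma+\Lambda},\qquad
\bar c=\frac{\theta}{\sqrt{1+\theta^2}}.
$$

The next estimate, proved in the Appendix, describes a token whose predecessors converge.

**Proposition V.1 (Bound for the alignment).** *Under Assumptions III.1 and V.1, suppose that $|z_j^{\tilde\mu}(t)|\to1$ for all $j<i$. Then there is a function $r(t)\to0$ such that $x=|z_i^{\tilde\mu}|$ satisfies:*

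$$
\dot x\ge\underline s\,\gamma\,(1-x^2)\big(x-\theta\sqrt{1-x^2}\big)-r(t)\qquad\text{whenever }x>\bar c.\tag{8}
$$

**Theorem V.1 (Domain of attraction).** *Under Assumptions III.1 and V.1, the set $\mathcal C_\ell$ is locally exponentially stable. For any $c_0\in[\bar c,1[$, its domain of attraction is:*

$$
\Big\{Z(0)\ :\ \limsup_{t\to\infty}|z_i^{\tilde\mu}(t)|>c_0\ \text{ for all }i\Big\}.\tag{9}
$$

*Proof.* Stability follows from Corollary IV.1. A solution converging to $\mathcal C_\ell$ starts in (9), because $c_0<1$.

Conversely, take a solution starting in (9). Assume inductively that $|z_j^{\tilde\mu}|\to1$ for all $j<i$, which is vacuous for $i=1$. Let $x=|z_i^{\tilde\mu}|$, choose $p$ with $\bar c<p<\limsup x$, and let $q\in\,]p,1[$ be arbitrary.

The first term on the right of (8) has a positive minimum on $[p,q]$. Hence there are $\kappa>0$ and $t_1$ such that $\dot x\ge\kappa$ whenever $t\ge t_1$ and $x\in[p,q]$. At some time after $t_1$ we have $x>p$. From then on, $x$ enters $[q,1]$ in finite time and cannot leave it. As $q$ is arbitrary, $x\to1$, which completes the induction. By continuity, each token converges to one of $\pm\mathfrak e$. ∎

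In [5], the description (9) is stated with $c_0$ equal to:

$$
c_{\rm eff}=\frac{c_\star\lambda_{\max}}{\sqrt{(\gamma+(\ell-1)\lambda_{\min})^2+c_\star^2\lambda_{\max}^2(\ell-1)^2}},
$$

where $\lambda_{\min}$ and $\lambda_{\max}$ are the infimum and supremum of all the $\lambda_{ij}^{\tilde\mu}$. Since $(\ell-1)\lambda_{\min}\le\Lambda\le(\ell-1)\lambda_{\max}$, we have:

$$
\theta\le\frac{(\ell-1)\,c_\star\lambda_{\max}}{\gamma+(\ell-1)\lambda_{\min}},\qquad\text{and hence}\qquad \bar c\le(\ell-1)\,c_{\rm eff}<1.\tag{10}
$$

Theorem V.1 therefore applies with $c_0=(\ell-1)c_{\rm eff}$. This is the statement of [5] when $\ell=2$ or $c_\star=0$. The factor $\ell-1$ is lost in the appendix of [5], where a required lower bound $c_\star^2\lambda_{\max}^2(i-1)^2$ is replaced by $c_\star^2\lambda_{\max}^2$. The following example, given in the Appendix, shows that it cannot simply be omitted.

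**Proposition V.2 (The threshold $c_{\rm eff}$ is too small).** *For each $\ell\ge3$, there are constant weights satisfying all the assumptions of [5] for which (1) has an equilibrium outside $\mathcal C_\ell$ with $|z_i^{\tilde\mu}|>c_{\rm eff}$ for all $i$.*

## VI. Conclusion

Local exponential stability of consensus in the model of [5] follows from two facts. The transverse coordinates obey a triangular system with bounded coefficients, and near consensus its diagonal is damping on average. One weighted sum of squares turns these facts into an exponential estimate for all tokens at once. For positive definite kernels, a scalar barrier argument then describes the domain of attraction, once the threshold of [5] is corrected.

## Appendix

The two computations below belong to Section V. Neither is used for Theorem IV.1.

*Proof of Proposition V.1.* Write $z=z_i$, $b=z_i^{\tilde\mu}$ and $L=\sum_{j<i}\lambda_{ij}^{\tilde\mu}\in[0,\Lambda]$. For $j<i$ we have $z_jz_j^\top\to\mathfrak e\mathfrak e^\top$. Since $S$ and $D_{ij}$ are bounded, as $t\to\infty$:

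$$
(z^\top Sz_j)D_{ij}z_j=D_{ij}z_jz_j^\top S^\top z=\lambda_{ij}^{\tilde\mu}(z^\top S\mathfrak e)\,\mathfrak e+o(1).
$$

The $\tilde\mu$-th coordinate of (1) is therefore:

$$
\dot b=(z^\top Sz)\big(\lambda_{ii}^{\tilde\mu}-z^\top D_{ii}z\big)\,b+L\,(z^\top S\mathfrak e)(1-b^2)+o(1).
$$

In the first term, $z^\top Sz\ge\underline s$ and:

$$
\lambda_{ii}^{\tilde\mu}-z^\top D_{ii}z=\sum_{\mu\ne\tilde\mu}(\lambda_{ii}^{\tilde\mu}-\lambda_{ii}^\mu)(z^\mu)^2\ge\gamma(1-x^2).
$$

For the second term, the vector $S\mathfrak e-(\mathfrak e^\top S\mathfrak e)\mathfrak e$ is orthogonal to $\mathfrak e$ and has norm at most $\underline s\,c_\star$. Thus, when $x>0$:

$$
\operatorname{sign}(b)\,z^\top S\mathfrak e\ge\underline s\,\big(x-c_\star\sqrt{1-x^2}\big).
$$

Since $\dot x=\operatorname{sign}(b)\,\dot b$, these bounds give:

$$
\dot x\ge\underline s\,(1-x^2)\Big((\gamma+L)\,x-c_\star L\sqrt{1-x^2}\Big)+o(1).
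$$

Finally, $L\le\Lambda$ implies $c_\star L\le\theta(\gamma+L)$. For $x>\bar c$, the quantity $x-\theta\sqrt{1-x^2}$ is positive, so the large bracket is at least $\gamma\,(x-\theta\sqrt{1-x^2})$. This is (8). ∎

The counterexample balances the self-interaction of the last token against the pull of its predecessors. Equilibria of a similar kind appear for softmax attention in [12].

*Proof of Proposition V.2.* Take $n=m=2$, $S_C=\mathbb I_2$ and:

$$
S_B=S=\begin{pmatrix}1&2\\2&4\ell-1\end{pmatrix},
$$

which is positive definite. For the two channels, take:

$$
\begin{aligned}
&\alpha^1=0,&&W_\Delta^1=(0,0),&&b_\Delta^1=\ln(\exp(2)-1),\\
&\alpha^2=1,&&W_\Delta^2=(\tfrac12,\tfrac12),&&b_\Delta^2=\ln(\exp(1)-1).
\end{aligned}
$$

Then $\lambda_{ij}^1=2$. Since $a\mapsto\ln(1+\exp a)$ is $1$-Lipschitz, $\lambda_{ij}^2\le\Delta_j^2\le1+1/\sqrt2<2$. Assumptions III.1 and V.1 thus hold with $\tilde\mu=1$. The remaining nonvanishing conditions in [5, Sec. III] also hold, because $\alpha^2$, $W_\Delta^2$, $S$ and both biases are nonzero.

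Let $u=(1,-1)/\sqrt2$ and $Z=(\mathfrak e,\dots,\mathfrak e,u)$. The first $\ell-1$ tokens have zero velocity. For the last token, $W_\Delta^2u=0$, so $D_{\ell\ell}=\operatorname{diag}(2,1)$ and:

$$
D_{\ell\ell}u=u+\frac{\mathfrak e}{\sqrt2},\qquad u^\top Su=2(\ell-1),\qquad u^\top S\mathfrak e=-\frac1{\sqrt2}.
$$

The sum in (1) for $i=\ell$ is:

$$
2(\ell-1)\Big(u+\frac{\mathfrak e}{\sqrt2}\Big)-(\ell-1)\frac{2\,\mathfrak e}{\sqrt2}=2(\ell-1)\,u,
$$

which $\mathbb I_2-uu^\top$ annihilates. Hence $Z$ is an equilibrium outside $\mathcal C_\ell$. On the other hand, (10) gives, for every $i$:

$$
c_{\rm eff}<\frac1{\ell-1}\le\frac12<\frac1{\sqrt2}\le|z_i^{\tilde\mu}|.\qquad∎
$$
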